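# SPARSE LINEAR REGRESSION UNDER ADVERSARIAL COLUMN ORDER: TIGHT BOUNDS ON PASSES AND EXCHANGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ridge-exchange local search approximates the best $k$-sparse least-squares residual within a factor $O(1/\rho)$, where $\rho$ is the response-orthogonal regularity. It inspects the average column only a constant number of times, but in a random order of its own choosing. We determine what is achievable when an adversary fixes the order. With $p$ passes over $d$ columns and $s$ bits of memory, the optimal ratio over a wide range of $s$ is

$$\Theta\left(\frac1\rho\left(1+\sqrt{\frac{k\,\min\{p,\log_s d\}}{p^3}}\right)\right).$$

Recovering the ratio $O(1/\rho)$ therefore takes $\Theta(\min\{\sqrt k,(k\log_s d)^{1/3}\})$ passes. A deterministic algorithm that stores only $k$ columns attains $O(\sqrt k)$ passes for every $d$. When columns instead arrive online and only $c\le k/3$ exchanges are allowed per arrival, the optimal ratio is $\Theta((k/c)^{1/4}/\rho)$. All lower bounds are unconditional and hold for randomized algorithms, even when $\rho$ is constant.

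## 1 INTRODUCTION

Choosing a few features that explain a response is a basic task in high-dimensional statistics. The candidates may be too numerous to store, as with interaction terms that are generated one at a time (Elenberg et al., 2017). They may also become available gradually while a model is already in use. We study the following problem in both settings.

**Sparse Linear Regression Problem.** The input is a design $A\in\mathbb R^{n\times d}$, a nonzero response $b\in\mathbb R^n$, and a budget $2\le k\le\min\{n,d\}$. For $S\subseteq[d]$, let $f(S)$ be the distance from $b$ to the span of the columns in $S$, and let $f^\star=\min_{|S|=k}f(S)$. We seek a size-$k$ support with a small ratio $f(S)/f^\star$.

Exact minimization is NP-hard (Natarajan, 1995). Anonymous (2026) introduced the response-orthogonal regularity $\rho$ and proved that Subsampled Ridge-Exchange Local Search (SRE-LS) has ratio $14/\rho$. They also ruled out ratio $o(1/\rho)$ in randomized polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$. A run of SRE-LS uses $O(d)$ column inspections and at most $k$ exchanges, and it relies on drawing random groups from the full set of columns.

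We ask how much of this guarantee survives when the algorithm does not control the order of the columns. We measure the cost in the same two resources: how often the columns are read, and how many are exchanged.

Existing methods give upper bounds on the number of passes. The oracle inequality for orthogonal greedy selection (Barron et al., 2008) yields ratio $O(1/\rho)$ in $k$ passes. One can also solve an $\ell_1$-constrained relaxation to relative accuracy $\varepsilon=k^{-1/2}$ and apply Maurey's sampling argument (Pisier, 1981). Acceleration then needs $O(\sqrt{k\log d})$ matrix-vector products (Nesterov, 2005).

Ball acceleration (Carmon et al., 2021) and the matrix-game solver of Karmarkar et al. (2026) reach the rate $\varepsilon^{-2/3}=k^{1/3}$, up to polylogarithmic factors. Oracle lower bounds have the same exponent (Carmon et al., 2021; Kornowski & Shamir, 2025). These results leave the dependence on $\log d$ undetermined, and it can dominate when features are generated combinatorially. The oracle lower bounds also do not apply to an algorithm that sees entire columns.

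The obstacle in a fixed order is that a column rejected early in a pass can become useful once later columns change the residual. Bounding this change separately in each pass gives no improvement over $k$ passes.

### 1.1 Our Contributions

We give *Reweighted Threshold Pursuit* (RTP), which accepts any column sufficiently correlated with the current residual. Its analysis uses the fact that residual changes in different passes are orthogonal, so the errors caused by the order accumulate only in squares. Reweighting then limits the number of passes in which any one column suffers such an error. Define

$$\mathcal R(p,\ell)=1+\sqrt{k\min\{p,\ell\}/p^3}.$$

- With $p$ passes and $O(\Lambda k)$ stored vectors, RTP has ratio $O(\mathcal R(p,\log_\Lambda d)/\rho)$. Its deterministic version stores $k$ columns and has ratio $O((1+\sqrt k/p)/\rho)$ for every $d$ (Theorem 3.3).
- Every randomized $p$-pass algorithm with $s$ bits has ratio $\Omega(\mathcal R(p,\log_s d)/\rho)$, for $s$ up to a constant multiple of $d/(kp^3)$ (Theorem 3.4). In particular, $\Theta(\sqrt k)$ passes is the best possible bound in terms of $k$ alone, and the $1/\rho$ barrier holds in this model without any complexity assumption.
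- With $c\le k/3$ exchanges per arriving column, the optimal ratio is $\Theta((k/c)^{1/4}/\rho)$. Ridge exchanges attain it (Theorem 4.1).

**Table 1:** Passes needed for ratio $O(1/\rho)$. The first three rows are our conversions of the cited guarantees. They count a matrix-vector product as a pass, ignore memory, and grant knowledge of the $\ell_1$ norm of an optimum.

| Method | Passes | Memory |
|---|---|---|
| Barron et al. (2008) | $k$ | – |
| Nesterov (2005) | $O(\sqrt{k\log d})$ | – |
| Karmarkar et al. (2026) | $k^{1/3}\operatorname{polylog}(n,d)$ | – |
| **RTP, deterministic** | $O(\sqrt k)$ | $k$ columns |
| **RTP** | $O(\min\{\sqrt k,(k\log_\Lambda d)^{1/3}\})$ | $O(\Lambda k)$ vectors |
| **Lower bound** | $\Omega(\min\{\sqrt k,(k\log_s d)^{1/3}\})$ | $s$ bits |

**Remark 1.1.** The two measures of memory are compatible. Our hard instances with $\rho\ge\rho_0$ have $O(k\log^2d)$ rows, and rounding their scale factors to $O(\log(d/\rho_0))$ bits affects only constants. The state of RTP consists of $O(\Lambda k)$ input columns and counters, since every residual it uses is determined by a prefix of the selected columns. If $s\ge(k\log(d/\rho_0))^{C}$ for a large constant $C$, we can therefore take $\Lambda=\lfloor\sqrt s\rfloor$. The two bounds then agree up to an absolute constant.

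### 1.2 Other Related Work

Accepting any sufficiently correlated column is the idea of weak greedy algorithms (Temlyakov, 2000), and thresholds are standard in streaming submodular maximization (Badanidiyuru et al., 2014). Elenberg et al. (2017) gave a one-pass algorithm for weakly submodular objectives in random order. They proved a one-pass impossibility result for adversarial order in a value-oracle model and left multiple passes open. Our results concern the least-squares residual with explicit columns.

Our reweighting follows Clarkson (1995), with a large multiplier as in the streaming algorithms of Assadi et al. (2019). The pass lower bound combines the chain instances of first-order complexity with round elimination for pointer chasing (Nisan & Wigderson, 1993). Its additional step is to bundle orthogonal edges into single columns, which produces the sharp dependence on $\log_s d$. We take from Anonymous (2026) the device of appending a diagonal block to control $\rho$.

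For submodular maximization, a constant number of changes per arrival permits a constant ratio (Dütting et al., 2024; Aggarwal, 2026). Theorem 4.1 shows that the regression residual behaves differently. The offline tradeoff between sparsity and conditioning is a separate question, studied by Lin et al. (2026).

## 2 PRELIMINARIES

Unmarked norms are Euclidean, and $e_j$ denotes a standard basis vector. Let $U=[u_1,\dots,u_d]$ be $A$ with its nonzero columns normalized, and let $P_b^\perp$ be the projection onto $b^\perp$. Following Anonymous (2026), $\rho$ is the minimum of $\sigma_{\min}(P_b^\perp U_S)$ over nonempty linearly independent sets of at most $k$ columns. We assume $A\ne0$ and $f^\star>0$, in which case $0<\rho\le1$.

Let $x^\star$ be an optimal $k$-sparse vector for $U$ with linearly independent support. As they observed, $\rho\|x^\star\|\le\|P_b^\perp(Ux^\star-b)\|\le f^\star$. Hence

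$$\|x^\star\|\le f^\star/\rho,\qquad \|x^\star\|_1\le\sqrt k\,f^\star/\rho. \tag{1}$$

A *$p$-pass algorithm* knows $b,k,d$ and reads the columns $p$ times in the order $1,\dots,d$. In lower bounds, it carries $s$ bits from one column to the next and has unlimited computation and a free random string. Its output is determined by its final state and that string.

## 3 THRESHOLD PURSUIT FOR SPARSE LINEAR REGRESSION

This section presents RTP and the matching lower bound. The proofs are in Appendices A and B.

### 3.1 Algorithm Overview

RTP maintains a support $S$ and its least-squares residual $r$. It runs in stages of doubling length, each with a fixed threshold $\theta$. Column $j$ *violates* a vector $v$ if $|\langle u_j,v\rangle|>\theta$. To *offer* $j$ means to add it to $S$ and refit if it violates $r$, and to do nothing otherwise.

Each round offers every column in stream order and then offers a weighted sample. One residual from the second part is saved as a checkpoint. Columns that violate checkpoints receive larger weights in later rounds.

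**Algorithm 1** Reweighted Threshold Pursuit (RTP)

**Input** A column stream, $b$, $k$, a pass budget $p\le k$, and an integer $2\le\Lambda\le d$.
**Output** A support of size $k$.

1. Set $S\leftarrow\varnothing$, $r\leftarrow b$, $N\leftarrow\Lambda k$, and $I\leftarrow\lfloor\log_2(p+1)\rfloor-1$.
2. For each stage $i=0,\dots,I$, set $k_i\leftarrow k2^{i-I-1}$ and $\theta\leftarrow\|r\|/\sqrt{k_i}$. Then, for each round $t=1,\dots,2^i$:
   - Give column $j$ weight $\Lambda^{v_j}$, where $v_j$ counts the earlier checkpoints of this stage that $j$ violates.
   - Make one pass, offering every column. During the pass, draw $N$ independent columns with probabilities proportional to the weights.
   - Draw $\tau\in[N]$ uniformly. Offer the $N$ samples in order, and save the residual just before the $\tau$-th offer as the checkpoint $\hat r_t$.
3. Pad $S$ arbitrarily to size $k$ and return it.

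Weights are computed from the checkpoints as the columns are read, and the samples are drawn with $N$ independent reservoirs. The algorithm uses $2^{I+1}-1\le p$ passes and stores $O(\Lambda k)$ vectors. It needs no estimate of $\rho$ or $f^\star$.

The *deterministic version* omits the weights and samples. For its analysis, $\hat r_t$ denotes the residual at the end of the pass.

### 3.2 Orthogonal Residual Updates

An insertion lowers $\|r\|^2$ by more than $\theta^2$. Stage $i$ therefore inserts at most $k_i$ columns, and the total is below $k$.

A vector that correlates with $b$ and has small correlation with every column certifies that no fit with small $\ell_1$ norm is accurate. No single residual of RTP need have this property, but an average of checkpoints does. This gives the following bound.

**Lemma 3.1.** *Suppose stage $i$, with $P=2^i$ rounds, takes the residual norm from $F$ to $F'$. If every column violates at most $V$ of its checkpoints, then every $y\in\mathbb R^d$ satisfies*

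$$F'^2\le F\left(\|Uy-b\|+\|y\|_1\left(k_i^{-1/2}+\sqrt{8V/P^3}\right)\right).$$

### 3.3 Analysis of Sampled Offers and Residual Approximation

The trivial bound $V\le P$ suffices for the deterministic version. Sampling gives a bound independent of the length of the stage.

**Lemma 3.2.** *With probability at least $1-1/d$, in every stage every column violates at most $5\log_\Lambda d$ checkpoints.*

The stage lengths grow geometrically, so combining the stages loses only a constant.

**Theorem 3.3.** *Let $\ell=\log_\Lambda d$. With probability at least $1-1/d$, the output of RTP satisfies, for all $y\in\mathbb R^d$,*

$$f(S)\le3\|Uy-b\|+\|y\|_1\left(\frac5{\sqrt k}+152\sqrt{\frac{\min\{p,\ell\}}{p^3}}\right). \tag{2}$$

*In particular, $f(S)\le152\,\mathcal R(p,\ell)f^\star/\rho$. The deterministic version always satisfies these bounds with $\ell=\infty$, and it runs in $O(ndp+nk^2)$ time.*

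The restriction $p\le k$ is harmless, since $\mathcal R(p,\ell)\le2$ once $p\ge\sqrt k$.

### 3.4 Hardness of Approximation

**Theorem 3.4.** *There is an absolute constant $C$ with the following property. Let $k\ge2$, $p\ge1$, $0<\rho_0\le1/4$, and $k\le s\le d/(Ckp^3)$. For every randomized $p$-pass algorithm with $s$ bits, there is an instance with $d$ columns, $O(k\log^2d)$ rows, and $\rho\ge\rho_0$ on which*

$$\frac{f(S)}{f^\star}\ge\frac{\mathcal R(p,\log_s d)}{C\rho_0}$$

*with probability greater than $1/3$.*

For constant $p$, this is $\Omega(\sqrt k/\rho_0)$. By (1), every support has ratio at most $1+\sqrt k/\rho$. Thus a constant number of passes improves the worst-case guarantee of an arbitrary support by only a constant factor.

The reduction hides a path of length $\Theta(p)$ among many disjoint paths. The response can be fitted accurately only by selecting the column at the end of the hidden path. Bundling $h$ edges into each column shrinks the coefficient norm of that fit by a factor $\sqrt h$, while roughly raising the number of columns to the power $h$.

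## 4 BOUNDED EXCHANGES FOR ARRIVING COLUMNS

We now allow unlimited memory and restrict changes to the support. The columns arrive once, in adversarial order. After arrival $t\ge k$, the algorithm holds a size-$k$ set $S_t\subseteq[t]$, with $S_k=[k]$ and $|S_t\setminus S_{t-1}|\le c$ for $t>k$. Let $f_t^\star$ and $\rho_t$ refer to the first $t$ columns.

Anonymous (2026) evaluates exchanges by the ridge support energy

$$\mathcal E(S)=\min_w\|U_Sw-b\|^2+\|w\|^2.$$

*Online ridge exchange* repeats one step $c$ times after each arrival: among the columns seen so far, perform the single exchange that lowers $\mathcal E$ most, if there is one.

**Theorem 4.1.** *For $1\le c\le k$, online ridge exchange satisfies*

$$f(S_t)\le8\,(k/c)^{1/4}f_t^\star/\rho_t$$

*at every time with $\rho_t>0$. Conversely, let $1\le c\le k/3$ and $0<\rho_0\le1/4$. For every randomized algorithm, some fixed arrival sequence with $\rho\ge\rho_0$ forces a final ratio of at least $(k/c)^{1/4}/(45\rho_0)$ with probability at least $9/10$.*

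The upper bound applies the exchange inequality of Anonymous (2026) to a truncated optimum. Ignoring the last $m$ columns costs about $m\|x^\star\|^2$ in squared residual. The $cm$ exchanges made during those arrivals leave an error of about $k\|x^\star\|^2/(cm)$. The two terms balance at $m=\sqrt{k/c}$, and the lower bound shows that no algorithm avoids both. The proof is in Appendix C.

## 5 CONCLUSION

We determined, up to constant factors, how an adversarial column order degrades the $1/\rho$ guarantee under a budget of passes or of exchanges. Both losses are polynomial in $k$, and simple selection rules are optimal in both models. It remains open whether a deterministic polynomial-time algorithm can match the randomized pass bound without logarithmic loss.

## A OMITTED PROOFS FOR RTP

### A.1 Progress in one stage

*Proof of Lemma 3.1.* Each insertion changes $r$ by a multiple of the next Gram–Schmidt vector of the selected columns. These changes are pairwise orthogonal, and the squared norm of each equals the corresponding decrease in $\|r\|^2$. Every residual also satisfies $\langle b,r\rangle=\|r\|^2$.

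Call a round *light* if it lowers $\|r\|^2$ by at most $2F^2/P$. The total decrease is at most $F^2$, so the set $L$ of light rounds has size at least $P/2$. The average $\bar r=|L|^{-1}\sum_{t\in L}\hat r_t$ satisfies

$$\|\bar r\|\le F,\qquad\langle b,\bar r\rangle\ge F'^2.$$

Fix a column $j$, and let $B\subseteq L$ be the light rounds whose checkpoint it violates. Let $r_{t,j}$ be the residual immediately after $j$ is offered in the pass of round $t$. Column $j$ does not violate $r_{t,j}$, because it was either rejected or made orthogonal to the residual. Write

$$\sum_{t\in L}\hat r_t=\sum_{t\in L\setminus B}\hat r_t+\sum_{t\in B}r_{t,j}+\sum_{t\in B}(\hat r_t-r_{t,j}).$$

Every vector in the first two sums has inner product at most $\theta$ with $u_j$ in absolute value. Each term of the third sum consists of residual changes from its own light round. These terms are therefore orthogonal, and their sum has squared norm at most $2VF^2/P$. Hence

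$$|\langle u_j,\bar r\rangle|\le\theta+\frac2P\sqrt{\frac{2VF^2}{P}}=F\left(k_i^{-1/2}+\sqrt{8V/P^3}\right).$$

The lemma follows from

$$\langle b,\bar r\rangle\le\|b-Uy\|\,\|\bar r\|+\|y\|_1\max_j|\langle u_j,\bar r\rangle|.\qquad\square$$

### A.2 The number of violated checkpoints

*Proof of Lemma 3.2.* Condition on the history before a round. This fixes the weights and the outcome of the offers made in stream order. Reveal the $N$ samples one at a time.

Let $\mu_a$ be the fraction of the total weight on columns that violate the residual just before sample $a$ is offered. Let $Z_a$ indicate that this sample is inserted. Given the earlier samples, $Z_a$ has mean $\mu_a$. Since $1-e^{-2/k}\ge1/k$ for $k\ge2$,

$$\mathbb E\left[e^{(\mu_a-2Z_a)/k}\mid\text{earlier samples}\right]\le e^{\mu_a/k}(1-\mu_a/k)\le1. \tag{3}$$

The new checkpoint multiplies the total weight by $\gamma=1+(\Lambda-1)\mu_\tau$. The index $\tau$ is independent of the samples and $N=\Lambda k$, so

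$$\mathbb E_\tau[\gamma]\le1+\frac1k\sum_a\mu_a\le\exp\Big(\frac1k\sum_a\mu_a\Big).$$

Together with (3), this gives $\mathbb E[\gamma\exp(-\frac2k\sum_aZ_a)]\le1$ conditionally on the history.

Multiply over all rounds of all stages. There are at most $k$ insertions, so $\mathbb E[\prod\gamma]\le e^2$. By Markov's inequality, $\prod\gamma\le e^2d$ with probability at least $1-1/d$.

Each stage starts with total weight $d$, and every factor $\gamma$ is at least one. On this event, the total weight after the last checkpoint of any stage is at most $e^2d^2\le d^5$. A column with $v$ violations has weight $\Lambda^v$, so $v\le5\log_\Lambda d$. $\square$

### A.3 Residual approximation

*Proof of Theorem 3.3.* Work on the event of Lemma 3.2, or set $\ell=\infty$ for the deterministic version. Fix $y$ and define

$$\varepsilon_i=k_i^{-1/2}+\sqrt{8\min\{2^i,5\ell\}/2^{3i}},\qquad\beta_i=\|Uy-b\|+\varepsilon_i\|y\|_1.$$

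Let $F_i$ be the residual norm at the start of stage $i$, and let $F_{I+1}$ be the final norm. Lemma 3.1 gives $F_{i+1}^2\le F_i\beta_i$.

We have $\beta_i\le3\beta_{i+1}$. Since $\ell\ge1$, we also have $\varepsilon_0\ge1$, and so $F_0=\|b\|\le\beta_0$. If $F_i\le9\beta_i$, then $F_{i+1}\le3\beta_i\le9\beta_{i+1}$. Induction yields $f(S)\le F_{I+1}\le3\beta_I$.

Substituting $k_I=k/2$ and $p/4<2^I\le p$ proves (2). Taking $y=x^\star$ and using (1) gives the ratio.

In the deterministic version, each test costs $O(n)$ time. Each of the at most $k$ insertions costs $O(nk)$ time by Gram–Schmidt. $\square$

## B HARDNESS OF APPROXIMATION

### B.1 Construction at a fixed regularity scale

The following lemma turns sparse exact-fit instances into regular instances with few rows.

**Lemma B.1.** *Fix $D,d,k,q$ and $0<\rho_0\le1/4$. There is a matrix $\Psi$ with $O(kq\log(D+d))$ rows such that the following holds. Let $z_1,\dots,z_d\in\mathbb R^D$ be any $q$-sparse vectors of norm at most one, and let $b_0$ be any $k$-sparse unit vector. The instance*

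$$A_j=\Psi(z_j,4\rho_0e_j),\qquad b=\Psi(b_0,0)$$

*has $f^\star>0$ and $\rho\ge\rho_0$. If $b_0=\sum_jy_jz_j$ for a $k$-sparse $y$, then every $S$ with $|S|\le k$ satisfies*

$$\frac{f(S)}{f^\star}\ge\frac{\operatorname{dist}(b_0,\operatorname{span}\{z_j:j\in S\})}{8\rho_0\|y\|}.$$

*Proof.* By Baraniuk et al. (2008), some scaled sign matrix $\Psi$ with the stated number of rows satisfies $\|v\|/4\le\|\Psi v\|\le\|v\|/2$ for all $k(q+2)$-sparse $v\in\mathbb R^{D+d}$.

For a $k$-sparse $x$ and a real $t$, these bounds apply to

$$Ax-tb=\Psi\Big(\sum_jx_jz_j-tb_0,\ 4\rho_0x\Big).$$

Thus $\|Ax-tb\|\ge\rho_0\|x\|$. Since $b\ne0$, this excludes an exact fit. Minimizing over $t$ gives $\|P_b^\perp Ax\|\ge\rho_0\|x\|$. The columns of $A$ have norm at most one, so normalizing them preserves this inequality.

Finally, $f^\star\le\|Ay-b\|\le2\rho_0\|y\|$, while $f(S)$ is at least a quarter of the stated distance. $\square$

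Column $A_j$ depends on the input only through $z_j$. It therefore suffices to describe $b_0$ and the vectors $z_j$.

### B.2 Pointer chasing with permutations

Let $\pi_1,\dots,\pi_T$ be independent uniform permutations of $[M]$. Set $v_0=1$ and $v_t=\pi_t(v_{t-1})$. Alice holds the even-indexed permutations and Bob holds the odd-indexed ones.

**Lemma B.2.** *Suppose the players alternately send at most $T-1$ messages of $s$ bits each, starting with Alice. A list of at most $k$ values determined by the messages and shared randomness contains $v_T$ with probability at most $k/M+\sqrt{T^3s/M}$.*

*Proof.* We use the inequality of Carlen et al. (2006): an $M\times M$ matrix $W$ with rows $W_v$ satisfies

$$|\operatorname{perm}W|\le M!\,M^{-M/2}\prod_v\|W_v\|.$$

Let $\nu$ be a distribution on permutations, and let $\nu_v$ be the law of $\pi(v)$ under $\nu$. For $W_{v,v'}=\sqrt{M\nu_v(v')}$, the inequality says that $\prod_vW_{v,\pi(v)}$ has mean at most one under the uniform distribution. The variational formula for relative entropy then gives

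$$\frac12\sum_v\mathrm{KL}(\nu_v\,\|\,\mathrm{unif})=\mathbb E_\nu\ln\prod_vW_{v,\pi(v)}\le\mathrm{KL}(\nu\,\|\,\mathrm{unif}). \tag{4}$$

Fix the shared randomness, and pad the protocol to $T-1$ messages $\Pi_1,\dots,\Pi_{T-1}$. Message $\Pi_t$ is sent by the owner of $\pi_{t+1}$. After it, let the other player announce $v_t$.

Write $H_t=(\Pi_1,v_1,\dots,\Pi_t,v_t)$ and $G_t=(H_{t-1},\Pi_t)$. Let $\eta_t$ be the expected total variation distance between the uniform law and the law of $v_{t+1}$ given $H_t$. Then $\eta_0=0$.

Since $H_{t-1}$ is a protocol transcript, the players' inputs remain independent given $H_{t-1}$. Under this conditioning, $v_t$ depends on one input and $(\Pi_t,\pi_{t+1})$ depends on the other, so they are independent.

Let $\delta(G_t,v)\in[0,1]$ be the total variation distance from uniform of $\pi_{t+1}(v)$ given $G_t$. The independence gives $\eta_t=\mathbb E\,\delta(G_t,v_t)$. It also shows that replacing $v_t$ by a uniform index changes this expectation by at most $\eta_{t-1}$. Pinsker's inequality, Jensen's inequality and (4) now yield

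$$\eta_t\le\eta_{t-1}+\mathbb E\,\frac1M\sum_v\delta(G_t,v)\le\eta_{t-1}+\sqrt{I(\pi_{t+1};G_t)/M}.$$

The permutation $\pi_{t+1}$ is independent of $v_1,\dots,v_{t-1}$, so the mutual information is at most $ts$. Hence $\eta_{T-1}\le\sqrt{T^3s/M}$. The list is determined by $H_{T-1}$, which proves the claim. $\square$

### B.3 Approximation lower bound

*Proof of Theorem 3.4.* Let $\ell=\log_sd$ and $\Gamma=k\min\{p,\ell\}/p^3$, so that $\mathcal R(p,\ell)=1+\sqrt\Gamma$. Take $C\ge10^4$.

**Case 1: $\Gamma\ge5$.** Here $s\ge k\ge5p^2$. Set

$$M=10^4p^3s,\qquad h=\min\{p,\lfloor\log_M(d/k)\rfloor\}.$$

The assumptions give $d/k\ge M$, $d/k\ge\sqrt d$, and $M\le s^{10}$. Therefore $h\ge1$ and $h\ge\min\{p,\ell\}/40$.

Let $T=2hB$ be the least multiple of $2h$ exceeding $2p$. Then $2p+1\le T\le4p$ and $2B+1\le k$. Define

$$\kappa=\left\lfloor\frac{k}{2B+1}\right\rfloor\ge\frac{k}{6B}=\frac{kh}{3T}.$$

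*The instance.* Use coordinates $e_{t,v}$ for $0\le t\le T$ and $v\in[M]$, and let $b_0=e_{0,1}$. For $t\in[T]$, define the edge vectors

$$g_{t,v}=e_{t-1,v}-e_{t,\pi_t(v)}.$$

Partition the even steps into $B$ classes of size $h$, and do the same for the odd steps. For each class $\{t_1,\dots,t_h\}$ and each tuple $(a_1,\dots,a_h)\in[M]^h$, form the *bundle*

$$\frac1{\sqrt{2h}}\sum_{i=1}^hg_{t_i,a_i}.$$

Steps of equal parity use disjoint coordinates, so each bundle is a $2h$-sparse unit vector.

The vectors $z_j$ consist of $\kappa$ copies of every bundle and $\kappa$ copies of every *terminal* $e_{T,v}$. Their number is $\kappa(2BM^h+M)\le kM^h\le d$, and we pad with zero vectors. The even bundles come first, and all positions are fixed independently of the permutations. Since $h\le\log_2d$ and $(T+1)M\le d$, Lemma B.1 produces $O(k\log^2d)$ rows.

*The sparse fit.* Telescoping gives

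$$b_0=\sum_{t=1}^Tg_{t,v_{t-1}}+e_{T,v_T}.$$

This uses $2B$ bundles with coefficient $\sqrt{2h}$ and one terminal with coefficient one. Splitting each coefficient equally among the copies gives a $k$-sparse $y$ with

$$\|y\|^2=\frac{2T+1}{\kappa}\le\frac{9T^2}{kh}.$$

*Supports that miss the terminal.* Let $w=\sum_{t=0}^Te_{t,v_t}$. Since $\pi_t$ is a bijection,

$$\langle w,g_{t,v}\rangle=\mathbf 1\{v=v_{t-1}\}-\mathbf 1\{\pi_t(v)=v_t\}=0.$$

Thus $w$ is orthogonal to every $z_j$ other than the copies of $e_{T,v_T}$. If $S$ contains no such copy, the distance in Lemma B.1 is at least $\langle b_0,w\rangle/\|w\|=(T+1)^{-1/2}$. In that event,

$$\frac{f(S)}{f^\star}\ge\frac1{24\rho_0}\sqrt{\frac{kh}{T^2(T+1)}}=\Omega\left(\frac{\sqrt\Gamma}{\rho_0}\right). \tag{5}$$

*Simulation.* Alice can generate the even bundles and Bob can generate the rest. They simulate the algorithm with $2p\le T-1$ messages of $s$ bits, the last of which is its final state. The terminals in its output form a list of at most $k$ values.

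By Lemma B.2, this list contains $v_T$ with probability at most $10^{-4}+0.08<0.1$. Hence some fixed choice of permutations makes (5) hold with probability at least $0.9$.

**Case 2: $\Gamma<5$.** It suffices to force ratio $1/(28\rho_0)$. Let $k'=\lfloor k/2\rfloor$ and $M=\lfloor d/k\rfloor$. Alice holds $X\subseteq[M]$ and Bob holds $Y\subseteq[M]$.

Use distinct coordinates $e_i$ and $e_{i,v}$ for $i\in[k']$ and $v\in[M]$, and set $b_0=\sum_ie_i/\sqrt{k'}$. For every pair $(i,v)$, each player contributes one vector with label $v$:

- Alice contributes $(e_i+e_{i,v})/\sqrt2$ if $v\in X$, and zero otherwise.
- Bob contributes $e_{i,v}$ if $v\in Y$, and zero otherwise.

Place Alice's vectors first, pad with zeros, and apply Lemma B.1.

Suppose $v\in X\cap Y$. The coefficients $\sqrt{2/k'}$ and $-1/\sqrt{k'}$ on the two players' vectors with label $v$ represent $b_0$. This gives a $k$-sparse $y$ with $\|y\|^2=3$.

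Suppose also that $S$ contains no label from $X\cap Y$. Let $w=\sum_ie_i-\sum e_{i,v}$, where the second sum runs over Alice's nonzero vectors in $S$. Then $w$ is orthogonal to every selected $z_j$. Moreover, $\langle b_0,w\rangle=\sqrt{k'}$ and $\|w\|^2\le k'+k\le4k'$. The distance in Lemma B.1 is therefore at least $1/2$, and the ratio is at least $1/(16\sqrt3\rho_0)\ge1/(28\rho_0)$.

Assume the algorithm beats this ratio with probability at least $2/3$ on every such instance. It then outputs a common label with that probability whenever one exists. The players can simulate it and check its labels with $2ps+k\le3ps$ bits, which decides whether $X$ and $Y$ intersect. This requires $\Omega(M)$ bits (Kalyanasundaram & Schnitger, 1992). Since $M\ge\lfloor Cps\rfloor$, we obtain a contradiction for large $C$. $\square$

## C OMITTED PROOFS FOR BOUNDED EXCHANGES

### C.1 Upper bound

The next lemma is a simplified form of Lemmas 3.2 and A.2 of Anonymous (2026). We include the argument for completeness.

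**Lemma C.1.** *Let $|S|=|Y|=k$, let $y$ be supported on $Y$, and let $R\ge\|y\|$ be positive. If*

$$\Delta=\mathcal E(S)-\|Uy-b\|^2-10R^2>0,$$

*then some exchange that inserts a column of $Y$ lowers $\mathcal E$ by at least $\Delta^2/(12kR^2)$.*

*Proof.* Let $\Phi(z)=\|Uz-b\|^2+\|z\|^2$, let $x$ minimize $\Phi$ on $S$, and let $g=\nabla\Phi(x)$, so that $g_S=0$. Put $H=Y\setminus S$, $Q=S\setminus Y$, and $\xi=\|x_Q\|^2$.

Strong convexity gives $\Phi(y)\ge\mathcal E(S)-R\|g_H\|+\xi$. Hence $R\|g_H\|\ge\Delta+9R^2+\xi$, and squaring yields $R^2\|g_H\|^2\ge\Delta^2+36R^2\xi$.

For $h\in H$ and $q\in Q$, consider the step $v=-x_qe_q-(g_h/6)e_h$. Since $\|Uv\|^2\le2\|v\|^2$, it lowers $\Phi$ by at least $g_h^2/12-3x_q^2$. Pair $H$ with $Q$ arbitrarily. These lower bounds sum to $\|g_H\|^2/12-3\xi\ge\Delta^2/(12R^2)$, and there are at most $k$ pairs. $\square$

*Proof of the upper bound in Theorem 4.1.* Fix $t$. Set $m=\lceil\sqrt{k/c}\rceil$, $t_0=\max\{k,t-m\}$, and $R=f_t^\star/\rho_t$. Let $y$ be the restriction to $[t_0]$ of the optimum $x^\star$ at time $t$. At most $m$ coordinates are removed, so (1) gives

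$$\|y\|\le R,\qquad\|Uy-b\|\le f_t^\star+\sqrt m\,R\le2\sqrt m\,R.$$

We claim that $\Delta\le12mR^2$ at time $t$. The energy never increases. If $t_0=k$, then $\mathcal E(S_t)\le\mathcal E([k])\le\Phi(y)$, so $\Delta\le0$.

Otherwise, a size-$k$ set $Y\subseteq[t_0]$ containing the support of $y$ is available throughout the last $cm$ exchange steps. If the final $\Delta$ is positive, Lemma C.1 shows that each of these steps increases $1/\Delta$ by at least $1/(12kR^2)$. Thus $\Delta\le12kR^2/(cm)\le12mR^2$.

Combining the bounds gives

$$f(S_t)^2\le\mathcal E(S_t)\le(4m+10+12m)R^2\le52\sqrt{k/c}\,R^2.\qquad\square$$

### C.2 Lower bound

*Proof of the lower bound in Theorem 4.1.* Let $m=\lfloor\sqrt{k/(3c)}\rfloor\ge1$ and $J=2cm$. Use coordinates $e_0$ and $e_{a,i}$, for groups $a\in[10k]$ and $i\in[J]$. Set $b_0=e_0$.

First present $m$ copies of every $e_{a,i}$. Then choose a group $a$ uniformly at random and present $m$ copies of

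$$z=\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt J}\sum_{i=1}^Je_{a,i}\Big).$$

Apply Lemma B.1 with $q=J+1$. The first part of the sequence does not depend on the chosen group.

We have $b_0=\sqrt2\,z-J^{-1/2}\sum_ie_{a,i}$. Splitting the coefficients among the copies gives a representation $y$ with $m(J+1)\le k$ nonzero entries and $\|y\|^2=3/m$.

Before the last $m$ arrivals, the support meets at most $k$ groups. It therefore misses the chosen group with probability at least $9/10$. In that event, the final support contains at most $cm=J/2$ of this group's basis vectors. Choose $X\subseteq[J]$ of size $J/2$ such that no copy of $e_{a,i}$ is selected for any $i\in X$.

The vector $w=e_0-2J^{-1/2}\sum_{i\in X}e_{a,i}$ is orthogonal to every selected vector, including $z$. It has $\langle b_0,w\rangle=1$ and $\|w\|^2=3$. Lemma B.1 gives

$$\frac{f(S)}{f^\star}\ge\frac{\sqrt m}{24\rho_0}\ge\frac{(k/c)^{1/4}}{45\rho_0}.$$

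By averaging, some fixed group makes this hold with probability at least $9/10$ over the algorithm's randomness. $\square$
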